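\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\bS}{\overline{\Sigma}}
\newcommand{\Wish}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Exact Error and Minimax Optimality of the Nystr\"om Covariance Estimator with Data-Driven Subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Nystr\"om covariance estimator builds a low-rank estimate from $k$ of the $p$ observed variables. Arcolano and Wolfe computed its mean squared error for $n$ normal observations when the variables are chosen independently of the data. We extend their theorem to an exact formula for a class of data-driven selection rules that includes randomly pivoted Cholesky and determinantal sampling of random size. For randomly pivoted Cholesky, we show that the original formula remains correct to relative error $8/\sqrt n$, whatever the covariance, dimension, and rank, and that this order is sharp. We then identify the best possible rule to leading order. Over covariances of unit trace, and for $p\ge 2k$, the smallest worst-case excess error over the sample covariance is $(1-k/n)^3/(4k)+O(n^{-1}k^{-1/2})$, and randomly pivoted Cholesky attains it. Every data-independent rule has worst-case excess at least $(1-k/p)(1-2/n)$.
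\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{ow-rank} covariance estimates are used wherever high-dimensional observations must be reduced to a few components, as in array processing and patch-based image models. The Nystr\"om method \cite{WS} supplies such an estimate cheaply: it keeps the sample covariances that involve a subset $I$ of the variables and fills in the rest by regression. Arcolano and Wolfe \cite{AW} studied this construction as a statistical estimator. Their main theorem gives its mean squared error (MSE) exactly when the observations are normal.

That theorem requires $I$ to be chosen without looking at the data, which leaves two difficulties. The first is that a blind choice can miss the variables that carry most of the variance. Numerical analysts avoid this by letting the matrix guide the selection \cite{DRVW,BW,CETW}.

The second is that such a rule uses the same observations twice, so the moment calculations behind the theorem no longer apply. The effect can be substantial. We will see that if one keeps the variables with the largest sample variances, the fixed-subset formula can be wrong by a constant factor as $n\to\infty$.

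We address both difficulties by showing that, for some of the main randomized rules, the effect of selection can be computed exactly. Once suitable auxiliary variables are recorded along with $I$, the Cholesky columns of the sample covariance are conditionally independent, with explicit distributions. This yields an exact MSE formula (Theorem~\ref{thm:mse}) of which the Arcolano--Wolfe theorem is the simplest case. It also lets us determine the price of reusing the data (Theorem~\ref{thm:reuse}) and the minimax error over all selection rules, including its constant (Theorem~\ref{thm:minimax}).

We first set out the estimation problem and review earlier work on subset selection. We then derive the error statistics of the adaptive estimator, and close with the two applications.

\section{The Covariance Estimation Problem}

Let $X$ be a $p\times n$ matrix with independent $\mathcal N_p(0,\Sigma)$ columns. We assume $\Sigma\succ0$, except in Theorem~\ref{thm:minimax}. Throughout, $\|\cdot\|$ is the Frobenius norm, $e_i$ is a coordinate vector, and $\MSE(\hS)=\E\|\hS-\Sigma\|^2$, where the expectation includes any randomization.

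\subsection{The Sample Covariance}

Write $W=XX^\top$ and $S=W/n$. For $A\succeq0$ and an integer $\ell\ge0$, let $\Wish(\ell,A)$ be the Wishart law of $ZZ^\top$, where $Z$ has $\ell$ independent $\mathcal N_p(0,A)$ columns. Define
\[
v(A,B)=\tr(AB)+\tr A\,\tr B,\qquad v(A)=v(A,A).
\]
This symmetric bilinear form is nonnegative and nondecreasing in each argument on positive semidefinite matrices, where it also satisfies $2\tr(AB)\le v(A,B)\le2\tr A\tr B$. If $R\sim\Wish(\ell,A)$, then
\begin{equation}\label{eq:wish}
\E R=\ell A,\qquad \E\|R-\ell A\|^2=\ell\,v(A).
\end{equation}
In particular, $\MSE(S)=v(\Sigma)/n$.

\subsection{The Nystr\"om Estimator with a Fixed Subset}

For $A\succeq0$ and $I\subseteq\{1,\dots,p\}$, let $\overline A_I=A-A_{:I}A_{II}^{+}A_{I:}$. This is the Schur complement, padded with zeros to size $p\times p$. It is positive semidefinite, decreases as $I$ grows, and can be computed by eliminating the indices of $I$ one at a time. The Nystr\"om covariance estimator is
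\[
\hS(I)=S-\overline S_I=\tfrac1n XP_IX^\top,
\]
where $P_I$ is the orthogonal projection onto the span of the rows of $X$ indexed by $I$. We always write $k=|I|\le\min(n,p)$ and $m=n-k$. For fixed $I$, the main theorem of \cite[Theorem~2]{AW} states that
\begin{equation}\label{eq:AW}
\MSE\bigl(\hS(I)\bigr)=\rho_k(\bS_I),
\end{equation}
where
\begin{equation}\label{eq:rho}
\rho_k(A)=\MSE(S)+\frac m{n^2}\bigl[(m-1)\|A\|^2-\tr^2A\bigr]
=\frac{m^2}{n^2}\|A\|^2+\frac1nv(\Sigma)-\frac m{n^2}v(A).
\end{equation}

\section{The Subset Selection Problem}

A \emph{selection rule} is a conditional distribution of $I$ given $X$. If the selected indices are listed as $i_1,\dots,i_k$, we put $I_j=\{i_1,\dots,i_j\}$ and call $R_j=\overline W_{I_j}$ the $j$th \emph{residual}, so that $R_0=W$.

Two rules will concern us. \emph{Randomly pivoted Cholesky} (RPC) takes $k$ steps, choosing $i_{j+1}=i$ with probability $[R_j]_{ii}/\tr R_j$ and stopping early if the residual vanishes. It descends from adaptive sampling \cite{DRVW} and was analyzed by Chen, Epperly, Tropp, and Webber \cite{CETW}. Since it reads only the diagonal and $k$ columns of $W$, it produces $\hS(I)$ in factored form in $O(knp)$ operations, the same order as for a fixed subset. \emph{Determinantal sampling} with parameter $\lambda>0$ chooses a set $I$ of random size with probability $\det(W_{II}/\lambda)/\det(\Id+W/\lambda)$. See \cite{DKM}, and \cite{DRVW,BW} for the fixed-size version.

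Most of the theory for such rules concerns the approximation of a given matrix. For RPC, trace- and spectral-norm guarantees are found in \cite{CETW} and in the recent work of Epperly \cite{Epp} and of Divan and Gilles \cite{DG}. Steinerberger \cite{Stei} computed the one-step change in the Frobenius error and deduced a contraction when pivots are sampled by squared diagonal entries. Frobenius bounds for other sampling schemes appear in \cite{GM}, and sharp bounds for random embeddings in \cite{EW}. Applied to $S$, these results control $S-\hS(I)$. They do not determine its correlation with the sampling error $S-\Sigma$, which is what allows the Nystr\"om estimator to improve on $S$.

On the statistical side, Sood and Hastie \cite{SH} study consistent recovery of a subset of variables, and Sterge and Sriperumbudur \cite{SS} obtain rates for Nystr\"om kernel PCA, in which observations are subsampled. We know of no earlier counterpart of \eqref{eq:AW} for data-driven subsets.

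\section{The Adaptive Nystr\"om Covariance Estimator}

We now define a class of rules that contains the preceding examples, and derive the expected value and MSE of $\hS=\hS(I)$ for every rule in it.

\begin{definition}[Conjugate selection rule]
A \emph{record} is a tuple $\omega=(k;i_1,\dots,i_k;\Theta_0,\dots,\Theta_k)$ with $0\le k\le\min(n,p)$, distinct indices $i_j$, and $p\times p$ matrices $\Theta_j\succeq0$. A selection rule is \emph{conjugate with exponent} $a\ge0$ if $I=\{i_1,\dots,i_k\}$ can be realized as part of a random record satisfying
\begin{equation}\label{eq:conj}
\Prob(d\omega\mid X)=\det(W_{II})^a\exp\Bigl(-\frac12\sum_{j=0}^k\tr(\Theta_jR_j)\Bigr)\,\nu(d\omega)
\end{equation}
for a $\sigma$-finite measure $\nu$ that does not depend on $X$.
\end{definition}

The matrices $\Theta_j$ serve only in the analysis. Since $\det W_{II}=\prod_{j=1}^k[R_{j-1}]_{i_ji_j}$, the following rules are conjugate. In the last two we use the familiar device of writing a reciprocal normalizing constant as an integral.
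\begin{enumerate}
\item \emph{Data-independent subsets.} Take $a=0$ and all $\Theta_j=0$.
\item \emph{RPC.} Along with $i_{j+1}$, draw a conditionally independent exponential waiting time $t_j$ of rate $\frac12\tr R_j$. The pair $(t_j,i_{j+1})$ has conditional density $\frac12[R_j]_{ii}\,e^{-t\tr R_j/2}$ at $(t,i)$. Thus \eqref{eq:conj} holds with $a=1$, $\Theta_j=t_j\Id$ for $j<k$, and $\Theta_k=0$.
\item \emph{Determinantal sampling.} If $Y$ is a $p\times2$ standard normal matrix, then $\det(\Id+W/\lambda)^{-1}=\E_Y\exp(-\tr(YY^\top W)/(2\lambda))$. List $I$ in increasing order, and take $a=1$, $\Theta_0=YY^\top/\lambda$, and $\Theta_j=0$ for $j\ge1$.
\end{enumerate}

To each record we attach a damped Cholesky factorization of the \emph{population} covariance. Starting from $A_0=\Sigma$, set
\[
C_j=A_j^{1/2}\bigl(\Id+A_j^{1/2}\Theta_jA_j^{1/2}\bigr)^{-1}A_j^{1/2},\qquad
c_{j}=\frac{C_{j-1}e_{i_j}}{\sqrt{[C_{j-1}]_{i_ji_j}}},\qquad
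A_{j}=C_{j-1}-c_jc_j^\top .
\]
Both $A_j$ and $C_j$ vanish in the rows and columns $I_j$ and are positive definite on the remaining coordinates, so the recursion is well defined. Put
\begin{equation}\label{eq:DNTM}
D=C_k,\qquad N=\sum_{j=1}^kc_jc_j^\top,\qquad T=\sum_{j=0}^k(n-j)(A_j-C_j),\qquad M=\frac{2aN-T}{n}.
\end{equation}
Because $\Sigma=A_0\succeq C_0\succeq A_1\succeq\dots\succeq C_k\succeq0$, we have $N\preceq\Sigma-D$ and $0\preceq T\preceq n\Sigma$. We will twice use the following rearrangement, valid for any scalar- or matrix-valued function $\phi$:
\begin{equation}\label{eq:tele}
\sum_{j=1}^k\Bigl\{(n-j+1)\bigl[\phi(C_{j-1})-\phi(A_j)\bigr]+\phi(A_j)\Bigr\}+m\,\phi(D)
=n\phi(\Sigma)-\sum_{j=0}^k(n-j)\bigl[\phi(A_j)-\phi(C_j)\bigr].
\end{equation}

\subsection{Error Statistics}

Our first result says that the classical Bartlett decomposition (see \cite[Section~3.2]{Muir}) survives conjugate selection, with altered scales and degrees of freedom.

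\begin{theorem}[Distribution and expected value after selection]\label{thm:law}
Under a conjugate rule with exponent $a$, the record has law
\begin{equation}\label{eq:law}
\Prob(d\omega)=\prod_{j=0}^k\det(\Id+\Theta_jA_j)^{-(n-j)/2}\,
\prod_{j=1}^k\Bigl([C_{j-1}]_{i_ji_j}^{\,a}\,\E\bigl[(\chi^2_{n-j+1})^a\bigr]\Bigr)\,\nu(d\omega).
\end{equation}
Moreover, $n\hS=\sum_{j=1}^kf_jf_j^\top$ with $f_j=\sqrt{z_j}\,c_j+g_j$, where, conditionally on $\omega$, the variables
\[
z_j\sim\chi^2_{n-j+1+2a},\qquad g_j\sim\mathcal N_p(0,A_j)\quad(1\le j\le k),\qquad R_k\sim\Wish(m,D)
\]
are mutually independent. Consequently,
\begin{equation}\label{eq:mean}
\E(S\mid\omega)=\Sigma+M,\qquad \E(\hS\mid\omega)=\Sigma+M-\frac mnD.
\end{equation}
\end{theorem}

\begin{IEEEproof}
By Bayes' rule, the law of $W$ given $\omega$ is $\Wish(n,\Sigma)$ reweighted by the density in \eqref{eq:conj}, with $\omega$ held fixed. The normalizing constant is the density of $\omega$ with respect to $\nu$. We apply the weights in order, using two facts.

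First, reweighting $R\sim\Wish(\ell,A)$ by $e^{-\tr(\Theta R)/2}$ gives $\Wish(\ell,C)$ with $C=A^{1/2}(\Id+A^{1/2}\Theta A^{1/2})^{-1}A^{1/2}$, and the normalizing constant is $\det(\Id+\Theta A)^{-\ell/2}$. To see this, write each of the $\ell$ underlying columns as $A^{1/2}$ times a standard normal vector and combine the exponents.

Second, let $R=ZZ^\top\sim\Wish(\ell,C)$ with $\ell\ge1$ and $C_{ii}>0$, and put $c=Ce_i/\sqrt{C_{ii}}$ and $A'=C-cc^\top$. Gaussian regression on row $i$ gives $Z=cy^\top+Z'$, where $y\sim\mathcal N_\ell(0,\Id)$, and $Z'$ is independent of $y$ and has independent $\mathcal N_p(0,A')$ columns. With $u=y/\|y\|$,
\[
f:=\frac{Re_i}{\sqrt{R_{ii}}}=Zu=\|y\|\,c+Z'u,\qquad R-ff^\top=Z'(\Id-uu^\top)Z'^\top .
\]
By rotation invariance, $\|y\|^2$, $Z'u$, and $R-ff^\top$ are independent, with laws $\chi^2_\ell$, $\mathcal N_p(0,A')$, and $\Wish(\ell-1,A')$. Reweighting by $R_{ii}^a=C_{ii}^a\|y\|^{2a}$ changes the first law to $\chi^2_{\ell+2a}$ and preserves the other two and the independence. Its normalizing constant is $C_{ii}^a\E[(\chi_\ell^2)^a]$.

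Apply these facts to $R_0$, with $\Theta_0$ and $i_1$. All remaining weights are functions of $R_1=R_0-f_1f_1^\top$ alone, so they affect neither the law of $(z_1,g_1)$ nor its independence from $R_1$. We may therefore repeat the argument on $R_1,\dots,R_{k-1}$, and finally apply the first fact to $R_k$. This proves \eqref{eq:law} and the decomposition.

Lastly, $\E(f_jf_j^\top\mid\omega)=(n-j+1+2a)(C_{j-1}-A_j)+A_j$ and $\E(R_k\mid\omega)=mD$. Summing and using \eqref{eq:tele} with $\phi(A)=A$ gives $\E(W\mid\omega)=n\Sigma-T+2aN$, from which \eqref{eq:mean} follows.
\end{IEEEproof}

Since $S$ is unbiased, averaging \eqref{eq:mean} gives the following.

\begin{corollary}[Bias after selection]\label{cor:bias}
Under a conjugate rule, $\E T=2a\,\E N$ and $\Sigma-\E\hS=\E[(m/n)D]$.
\end{corollary}

\begin{theorem}[MSE of the adaptive Nystr\"om covariance estimator]\label{thm:mse}
For all $n$, $p$, and $\Sigma\succ0$, and every conjugate rule with exponent $a$,
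\begin{equation}\label{eq:main}
\MSE(\hS)=\MSE(S)+\E\Bigl\{\frac{n-k}{n^2}\Bigl[(n-k-1)\|D\|^2-\tr^2D+2\tr\bigl((T-2aN)D\bigr)\Bigr]\Bigr\},
\end{equation}
where the expectation is over the law \eqref{eq:law}. Furthermore,
\begin{equation}\label{eq:rel}
\bigl|\MSE(\hS)-\E\rho_k(D)\bigr|\le2\sqrt{a/n}\;\E\rho_k(D).
\end{equation}
\end{theorem}

\begin{IEEEproof}
We have $S-\Sigma=(\hS-\Sigma)+R_k/n$, and the two summands are independent given $\omega$. By \eqref{eq:wish} and \eqref{eq:mean},
\[
\E\bigl(\|S-\Sigma\|^2-\|\hS-\Sigma\|^2\bigm|\omega\bigr)
=\frac{2m}n\tr\Bigl[\Bigl(M-\frac mnD\Bigr)D\Bigr]+\frac{m^2}{n^2}\|D\|^2+\frac m{n^2}v(D).
\]
Averaging gives
\begin{equation}\label{eq:main2}
\MSE(\hS)=\E\rho_k(D)-2\,\E\Bigl[\frac mn\tr(MD)\Bigr],
\end{equation}
which is \eqref{eq:main}.

For \eqref{eq:rel}, we bound $M$ by showing that conditioning on $\omega$ removes little of the variance of $W$. Set
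\[
\cB=\E\Bigl[\frac{m^2}{n^2}\|D\|^2\Bigr],\qquad \cV=\frac1n\,v(\Sigma,\E N).
\]
Let $q_j=n-j+1+2a$. Given $\omega$, the centered version of $f_jf_j^\top$ is the sum of the three uncorrelated matrices
\[
(z_j-q_j)c_jc_j^\top,\qquad \sqrt{z_j}\,(c_jg_j^\top+g_jc_j^\top),\qquad g_jg_j^\top-A_j.
\]
Their expected squared norms are $q_jv(c_jc_j^\top)$, $2q_jv(c_jc_j^\top,A_j)$, and $v(A_j)$, which add up to $q_j[v(C_{j-1})-v(A_j)]+v(A_j)$. Conditional independence, the inequality $q_j\ge n-j+1$, and \eqref{eq:tele} with $\phi=v$ now give
\[
\E\bigl(\|W-\E(W\mid\omega)\|^2\bigm|\omega\bigr)\ge nv(\Sigma)-\sum_{j=0}^k(n-j)\,v(A_j+C_j,A_j-C_j)\ge nv(\Sigma)-2v(\Sigma,T).
\]
The total variance of $W$ is $nv(\Sigma)$, and that of $\E(W\mid\omega)$ is $n^2\E\|M\|^2$. The law of total variance and Corollary~\ref{cor:bias} therefore yield
\begin{equation}\label{eq:M}
\E\|M\|^2\le\frac2{n^2}\,v(\Sigma,\E T)=\frac{4a\cV}n .
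\end{equation}
By \eqref{eq:main2} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:corr}
\bigl|\MSE(\hS)-\E\rho_k(D)\bigr|\le4\sqrt{a\cB\cV/n}\le2\sqrt{a/n}\,(\cB+\cV).
\end{equation}
Finally, $D\preceq\Sigma$ and $N\preceq\Sigma-D$ imply
\begin{equation}\label{eq:V}
\E\Bigl[\frac1nv(\Sigma)-\frac m{n^2}v(D)\Bigr]\ge\frac1n\E\,v(\Sigma,\Sigma-D)\ge\cV,
\end{equation}
so that $\cB+\cV\le\E\rho_k(D)$ by \eqref{eq:rho}.
\end{IEEEproof}

\subsection{Discussion of Error Results}

For a fixed subset we have $a=0$, $T=0$, and $D=\bS_I$, and \eqref{eq:main} reduces to \eqref{eq:AW}. Selection thus changes the formula in two ways: it damps the Schur complement, and it adds a term correlating $D$ with the conditional bias $M$ of the sample covariance.

For RPC, the expectation in \eqref{eq:main} is over a Markov chain that involves only $\Sigma$ and $n$. Write $h_t(A)=A(\Id+tA)^{-1}$, so that
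\[
C_j=h_{t_j}(A_j)\quad(j<k),\qquad D=A_k,\qquad \tfrac{d}{dt}h_t(A)=-h_t(A)^2 .
\]
Dividing \eqref{eq:law} for $j+1$ steps by \eqref{eq:law} for $j$ steps shows that, given the earlier times and pivots, $(t_j,i_{j+1})$ has density
\begin{equation}\label{eq:chain}
\frac{n-j}2\,[h_t(A_j)]_{ii}\,\det(\Id+tA_j)^{-(n-j)/2}.
\end{equation}
In other words, $t_j$ has hazard rate $\frac{n-j}2\tr h_t(A_j)$, and the pivot is then drawn with probabilities $[C_j]_{ii}/\tr C_j$.

For example, let $\Sigma=\Id$ and $k=1$. Then $\sigma=(1+t_0)^{-1}$ has moments $\E\sigma^q=np/(np+2q)$, and
\[
\MSE(\hS)-\MSE(S)=\frac{(n-1)(p-1)}{n^2}\bigl[(n-p-1)\E\sigma^2+2n\,\E(\sigma-\sigma^2)\bigr].
\]
At $n=p=2$, the sample covariance has MSE $3$, a fixed index gives $11/4$, and RPC gives $73/24$. Ignoring selection can therefore reverse the comparison with $S$.

\section{Example Application: The Cost of Reusing the Data}

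If $I$ were selected from an independent second sample of size $n$, then by \eqref{eq:AW} the MSE would be $\E\rho_k(\bS_I)$. For our first application we show that RPC has nearly the same error without the second sample.

\subsection{Accuracy of the Fixed-Subset Formula}

\begin{theorem}[Fixed-subset formula under random pivoting]\label{thm:reuse}
Let $n\ge16$, $1\le k\le\min(n,p)$, and $\Sigma\succ0$. If $I$ is selected by RPC, then
\[
\bigl|\MSE(\hS)-\E\rho_k(\bS_I)\bigr|\le\frac8{\sqrt n}\,\E\rho_k(\bS_I).
\]
\end{theorem}

\begin{IEEEproof}
Consider a matrix that is positive definite on a principal block and zero elsewhere. The map $h_t$ adds $t\,\Id$ to the inverse of that block, while eliminating an index deletes the corresponding row and column of the inverse. These operations commute. Hence, with $\tau_j=t_0+\dots+t_{j-1}$ and $\tau=\tau_k$,
\[
A_j=h_{\tau_j}(\bS_{I_j}),\qquad C_j=h_{\tau_{j+1}}(\bS_{I_j})\quad(j<k),\qquad D=h_\tau(\bS_I).
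\]
For $\tau_j\le t<\tau_{j+1}$, put $G_t=h_t(\bS_{I_j})$, $H_t=h_t(\bS_I)$, and $n_t=n-j\ge m$. Since $h_t$ preserves the semidefinite order, $H_t\preceq G_t$. Also,
\[
T=\int_0^\tau n_tG_t^2\,dt,\qquad Q:=\bS_I-D=\int_0^\tau H_t^2\,dt .
\]
For $A,B\succeq0$, the quantity $\tr(ABAB)=\|A^{1/2}BA^{1/2}\|^2$ is nondecreasing in $B$, and by symmetry in $A$. It is at most $\|AB\|^2=\tr(A^2B^2)$. As $H_s$ and $H_t$ commute,
\[
\tr(H_s^2H_t^2)=\tr(H_sH_tH_sH_t)\le\tr(G_sG_tG_sG_t)\le\tr(G_s^2G_t^2).
\]
Integrating this inequality, and likewise $\tr H_t^2\le\tr G_t^2$, we obtain
\begin{equation}\label{eq:QT}
m\|Q\|\le\|T\|,\qquad m\tr Q\le\tr T.
\end{equation}
Since $T=2N-nM$ and $\|N\|^2\le\tr(\Sigma N)\le v(\Sigma,N)/2$, inequality \eqref{eq:M} gives $(\E\|T\|^2)^{1/2}\le(2+\sqrt2)\sqrt{n\cV}$.

Write $\bar\rho=\E\rho_k(\bS_I)$ and $\cB'=(m/n)^2\E\|\bS_I\|^2\ge\cB$. By \eqref{eq:rho}, $\bar\rho-\E\rho_k(D)=\alpha-\beta$, where \eqref{eq:QT} and $\E T=2\E N$ show that
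\begin{align*}
0\le\alpha&:=\frac{m^2}{n^2}\E\tr\bigl(Q(\bS_I+D)\bigr)\le\frac{2m}{n^2}\E\bigl(\|T\|\,\|\bS_I\|\bigr)\le(4+2\sqrt2)\sqrt{\cB'\cV/n},\\
0\le\beta&:=\frac m{n^2}\E\,v(Q,\bS_I+D)\le\frac4{n^2}\tr\Sigma\;\E\tr T\le\frac{8\cV}n .
\end{align*}
By \eqref{eq:V} and $n\ge16$, we have $\bar\rho\ge\cB'+\cV-\beta\ge\cB'+\cV/2$. Thus $\cV\le2\bar\rho$ and $\sqrt{\cB'\cV}\le\bar\rho/\sqrt2$. Together with \eqref{eq:corr}, these bounds give
\[
-\frac{2+4\sqrt2}{\sqrt n}\,\bar\rho\le\MSE(\hS)-\bar\rho\le\Bigl(\frac{2\sqrt2}{\sqrt n}+\frac{16}n\Bigr)\bar\rho ,
\]
and both coefficients are at most $8/\sqrt n$ in absolute value.
\end{IEEEproof}

\subsection{Sharpness}

A single example shows that the order $n^{-1/2}$ cannot be improved, and that no such theorem holds for the deterministic largest-diagonal rule of \cite{BW}.

\begin{proposition}[A three-variable example]
Let $p=3$, $k=2$, $\Pi=\Id-\frac13\mathbf1\mathbf1^\top$, and $\Sigma=\Pi+n^{-1/2}(\Id-\Pi)$. Then $\bar\rho=\rho_2(\bS_I)$ does not depend on $I$, and $n\bar\rho\to15$ as $n\to\infty$. Under RPC, $n^{3/2}(\MSE(\hS)-\bar\rho)\to2$. If instead $I$ indexes the two largest sample variances, then $n\MSE(\hS)\to15+3\sqrt{6/\pi}$.
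\end{proposition}

\begin{IEEEproof}
Let $i$ be the omitted index. Then $\bS_I=\delta e_ie_i^\top$ with $\delta=1/[\Sigma^{-1}]_{ii}=3/(\sqrt n+2)$. As $v(\Pi)=6$, we get $n\bar\rho\to6+9$.

Under RPC, write $t_j=2u_j/\tr R_j$, where $u_0,u_1$ are standard exponential variables independent of the data and pivots. For each of the three possible values of $i_1$, the trace of $\overline W_{\{i_1\}}$ is at least half of a $\chi^2_{n-1}$ variable. Since $\tr R_0\ge\tr R_1$, this gives $\E\tau=O(1/n)$. From $D=\delta(1+\tau\delta)^{-1}e_ie_i^\top$ we obtain $|\bar\rho-\E\rho_2(D)|\le2\delta^3\E\tau=O(n^{-5/2})$.

The matrix $\Pi'=\overline\Pi_{\{i_1\}}$ is a rank-one orthogonal projection with $\Pi'_{ii}=1/2$. Up to terms tending to zero in probability, $R_0/n$, $A_0$, and $C_0$ equal $\Pi$, while $R_1/n$, $A_1$, and $C_1$ equal $\Pi'$. Since $A_j-C_j=t_jA_jC_j$, it follows that $N=\Pi+o_P(1)$ and $T=u_0\Pi+2u_1\Pi'+o_P(1)$. Therefore
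\[
n^{3/2}\tr(MD)=4-2u_0-3u_1+o_P(1).
\]
The left side is bounded in $L^2$, by \eqref{eq:M} and $\sqrt n\|D\|\le3$, so its mean tends to $-1$. Now apply \eqref{eq:main2}.

For the second rule, $\hS=S-s_ie_ie_i^\top$, where each of $s_1,s_2,s_3$ is distributed as $\delta\chi^2_{n-2}/n$. Hence $\sqrt n\,s_i\to3$ in $L^2$, even though $i$ is random. With $y_j=\sqrt n(S_{jj}-\Sigma_{jj})$,
\[
n\MSE(\hS)=v(\Sigma)+n\E s_i^2-2\,\E\bigl[\sqrt n\,s_i\min_jy_j\bigr].
\]
The vector $y$ is bounded in $L^2$ and asymptotically normal, with variances $8/9$ and covariances $2/9$. The expected minimum of three independent standard normal variables is $-3/(2\sqrt\pi)$, so $\E\min_jy_j\to-\sqrt{2/3}\cdot3/(2\sqrt\pi)$. The stated limit follows.
\end{IEEEproof}

\section{Example Application: Minimax Subset Selection}

For our second application we ask how much accuracy must be given up, relative to $S$, by an estimator built from $k$ variables. The answer requires a sharp relation between the two moments of $D$ that enter \eqref{eq:main}.

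\subsection{Decay of the Residual}

For a bounded, nonzero random matrix $A\succeq0$, define the numbers
\[
r(A)=(\E\tr^2A)^{1/2},\qquad \mu(A)=\E\|A\|^2/r(A)\le r(A).
\]
The pivot step in the next proof starts from the one-step identities of \cite{CETW,Stei}.

\begin{lemma}[Trace--Frobenius tradeoff]\label{lem:decay}
Under RPC with $1\le k\le n$ and $k<p$,
\[
r(D)+k\,\mu(D)\le\tr\Sigma,\qquad\text{and hence}\qquad\E\|D\|^2\le\frac{\tr^2\Sigma}{4k}.
\]
\end{lemma}

\begin{IEEEproof}
Fix $j<k$, and abbreviate $C=C_j$, $c=c_{j+1}$, $r=r(C)$, $\mu=\mu(C)$, and $\eta=\E[\tr C^3/\tr C]$.

\emph{The pivot step.} By \eqref{eq:chain}, $\E(cc^\top\mid C)=C^2/\tr C$. With $\gamma=\E\|c\|^4$, expanding $A_{j+1}=C-cc^\top$ gives
\[
r(A_{j+1})^2=r^2-2r\mu+\gamma,\qquad \E\|A_{j+1}\|^2=r\mu-2\eta+\gamma.
\]
From $cc^\top\preceq C$ we get $\gamma\le\E\,c^\top Cc=\eta$. From $r\mu=\E[\|c\|^2\tr C]\le r\sqrt\gamma$ we get $\gamma\ge\mu^2$. Setting $x=r-\mu\ge0$ and $\varepsilon=\gamma-\mu^2\ge0$, we conclude that
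\[
r(A_{j+1})^2=x^2+\varepsilon,\qquad \E\|A_{j+1}\|^2\le\mu x-\varepsilon .
\]
In particular $r(A_{j+1})\ge x$, and so
\begin{equation}\label{eq:pivot}
\mu(A_{j+1})\le\mu,\qquad r(A_{j+1})+\mu(A_{j+1})\le\frac{x^2+\mu x}{r(A_{j+1})}\le r.
\end{equation}

\emph{The waiting step.} If a finite random time $t$ has positive hazard rate $\psi$, and $\phi$ is smooth, bounded, and decreasing, then Fubini's theorem gives $\E[\phi(0)-\phi(t)]=\E[-\phi'(t)/\psi(t)]$. Apply this conditionally on $A_j$, with $\psi(t)=\frac{n-j}2\tr h_t(A_j)$ and with $\phi(t)$ equal to $\tr^2h_t(A_j)$ and to $\|h_t(A_j)\|^2$ in turn. We obtain
\[
r(A_j)^2=r^2+\frac{4r\mu}{n-j},\qquad \E\|A_j\|^2=r\mu+\frac{4\eta}{n-j}.
\]
Let $\theta=1+4\mu/((n-j)r)\ge1$. Since $\eta\ge\mu^2$, we have $r(A_j)^2=\theta r^2$ and $\E\|A_j\|^2\ge\theta r\mu$. Therefore $r\le r(A_j)$ and $\mu\le\mu(A_j)$.

Combining the two steps shows that $\mu(A_j)$ is nonincreasing in $j$, and that $r(A_j)-r(A_{j+1})\ge\mu(A_{j+1})\ge\mu(D)$. Summing over $j$ proves the first claim. The second follows from $4k\,r(D)\mu(D)\le(r(D)+k\mu(D))^2$.
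\end{IEEEproof}

Using \eqref{eq:pivot} alone, the same argument shows that $k$ steps of RPC on any deterministic matrix $A\succeq0$ leave a residual with $\E\|\overline A_I\|^2\le\tr^2A/(4k)$. (The residual is zero if $A$ has rank at most $k$.) The constant is optimal, since no rank-$k$ matrix does better when $A$ is the identity of order $2k$.

\subsection{The Worst-Case Error}

Define the \emph{worst-case excess error} of a selection rule as
\[
\mathcal E=\sup\bigl\{\MSE(\hS)-\MSE(S):\ \Sigma\succeq0,\ \tr\Sigma=1\bigr\}.
\]
For scale, $\MSE(S)$ lies between $1/n$ and $2/n$ on this class.

\begin{theorem}[Minimax subset selection]\label{thm:minimax}
Let $1\le k<n$ and $p\ge2k$, and put $\kappa=(1-k/n)^3/(4k)$. There is an absolute constant $K$ such that:
\begin{enumerate}
\item[(a)] RPC with $k$ steps has $\mathcal E\le\kappa+3/(n\sqrt k)$;
\item[(b)] every rule that selects at most $k$ indices, conjugate or not, has $\mathcal E\ge\kappa-K/(n\sqrt k)$;
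\item[(c)] every data-independent rule that selects at most $k$ indices has $\mathcal E\ge(1-k/p)(1-2/n)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $\kappa_0=m(m-1)^2/(4kn^2(n-1))$. Since $(m-1)/(n-1)\le m/n$ and $(m-1)^3\ge m^3-3n^2$, we have $\kappa-3/(4kn)\le\kappa_0\le\kappa$.

(a) Suppose first that $\Sigma\succ0$, and write $r=r(D)$ and $\mu=\mu(D)$. Lemma~\ref{lem:decay} gives $\mu\le(1-r)/k$, so
\begin{equation}\label{eq:excess}
\E\rho_k(D)-\MSE(S)=\frac m{n^2}\bigl[(m-1)r\mu-r^2\bigr]\le\frac m{kn^2}\bigl[(m-1)r-(n-1)r^2\bigr]\le\kappa_0 .
\end{equation}
Moreover $\cB\le1/(4k)$ and $\cV\le2/n$, so the first bound in \eqref{eq:corr} is at most $2\sqrt2/(n\sqrt k)$.

For singular $\Sigma$, apply this result, rescaled by the squared trace, to $X+\epsilon\Gamma$, where $\Gamma$ is an independent standard normal matrix. Let $\epsilon\to0$. For each pivot sequence that has positive probability given $X$, both the probability of beginning with that sequence and the resulting estimate converge. If the sequence stops early for $X$, any continuation gives an estimate between the current estimate and the perturbed sample covariance, and both tend to $S$. Fatou's lemma completes the argument.

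(b) We choose a covariance for which the losses of all subsets are so concentrated that selection cannot help. Below, $K$ denotes absolute constants. Let $d_*=2k(n-1)/(n-1+k)$ and $d=\lceil d_*\rceil$, so that $k\le d\le\min(2k,n-1)$. Take $\Sigma=\operatorname{diag}(\Id_d,0)$; we divide errors by $d^2$ at the end. Zero rows of $X$ have no effect on the estimator, so we discard them.

Fix $I\subseteq\{1,\dots,d\}$ of size $j$ with $1\le j\le k$. Let $Y$ and $Z$ be the selected and unselected rows of $X$, and put $U=Y^\top(YY^\top)^{-1/2}$ and $L=XU$. Then $n\hS(I)=LL^\top$. Since $ZU$ is standard normal and independent of $Y$,
\[
L^\top L=YY^\top+(ZU)^\top ZU\sim\Wish(\ell,\Id_j),\qquad \ell=n+d-j\le2n.
\]
Thus $\|\hS(I)-\Sigma\|^2=d-j+\xi_I^2$, where $\xi_I$ is distributed as $\phi(\Gamma)=\|\Gamma\Gamma^\top/n-\Id_j\|$ for a $j\times\ell$ standard normal matrix $\Gamma$. For $I=\emptyset$, the same loss formula holds with $\xi_I=0$. By \eqref{eq:wish},
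\[
\E\xi_I^2=\frac{j(d-j)^2+\ell(j^2+j)}{n^2}\le\frac{8k^2}n.
\]
We use two standard Gaussian inequalities, valid for $q\ge2$ and locally Lipschitz $\phi$ (see \cite{Pis} and \cite[Section~4.4]{Ver}):
\[
\|\phi(\Gamma)-\E\phi(\Gamma)\|_{L^q}\le K\sqrt q\,\bigl\|\,\|\nabla\phi(\Gamma)\|\,\bigr\|_{L^q},\qquad
\bigl\|\,\|\Gamma\|_{\mathrm{op}}\bigr\|_{L^q}\le K(\sqrt j+\sqrt\ell+\sqrt q).
\]
Here $\|\nabla\phi(\Gamma)\|\le2\|\Gamma\|_{\mathrm{op}}/n$ almost everywhere, so $\|\xi_I-\E\xi_I\|_{L^{2k}}\le K\sqrt{k/n}$. There are at most $2^{2k}$ subsets. Hence $\zeta=\max_I|\xi_I-\E\xi_I|$ satisfies $\|\zeta\|_{L^2}\le\|\zeta\|_{L^{2k}}\le2K\sqrt{k/n}$. Simultaneously for all $I$,
\[
\xi_I^2\ge(\E\xi_I)^2-2\zeta\,\E\xi_I\ge\E\xi_I^2-\E\zeta^2-2\zeta\sqrt{8k^2/n}.
\]
It follows that the MSE of any rule is at least the smallest fixed-subset MSE minus $Kk^{3/2}/n$.

By \eqref{eq:AW}, a fixed subset of size $j$ has excess error $(n-j)(d-j)(n-d-1)/n^2$, which is smallest at $j=k$. Dividing by $d^2\ge k^2$ and completing the square in $1/d$, we find
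\[
\mathcal E\ge\frac{m(d-k)(n-d-1)}{n^2d^2}-\frac K{n\sqrt k}
=\kappa_0-\frac{mk(n-1)}{n^2}\Bigl(\frac1d-\frac1{d_*}\Bigr)^2-\frac K{n\sqrt k}.
\]
Finally, $(d-d_*)^2\le d-d_*\le2k-d_*\le2k^2/n$ and $dd_*\ge k^2$, so the middle term is at most $2/(nk)$.

(c) Some index $i$ has $\Prob(i\in I)\le k/p$. Take $\Sigma=e_ie_i^\top$. If $i\in I$, then $\hS=S$. Otherwise $\hS=0$, and the excess error is $1-2/n$.
\end{IEEEproof}

For $k\le n/2$, parts (a) and (b) show that RPC is minimax up to a factor $1+O(\sqrt k/n)$. When $k\ll\min(n,p)$, its worst-case excess error is smaller, by a factor of about $4k$ or more, than that of any rule covered by \eqref{eq:AW}.

\subsection{Improving on the Sample Covariance}

Arcolano and Wolfe observed that a fixed subset improves on $S$ for $\Sigma=\Id$ when $k<n\le p$. For RPC there is a sufficient condition that depends only on the eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ of $\Sigma$.

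\begin{corollary}[Spectral condition for improvement]
Let $\Sigma\succ0$ and $1\le k\le\min(n/2,p)$. If
\[
\frac{\lambda_1+\dots+\lambda_k}k\le\Bigl(1-\frac{12}{\sqrt n}\Bigr)\frac{\tr\Sigma}n,
\]
then RPC gives $\MSE(\hS)<\MSE(S)$.
\end{corollary}

\begin{IEEEproof}
The hypothesis forces $p>n>144$. Normalize $\tr\Sigma=1$, and put $r=r(D)$, $\mu=\mu(D)$, and $y=(1-12/\sqrt n)(1+4/n)$. Then $1-y\ge12/\sqrt n-4/n>8\sqrt2/\sqrt n$.

Since $N\preceq\Sigma$ has rank at most $k$, we have $\tr N\le\lambda_1+\dots+\lambda_k\le1/2$. Also $\Sigma-D\preceq N+T/m$, so Corollary~\ref{cor:bias} gives
\[
1-r\le1-\E\tr D\le(1+2/m)\,\E\tr N\le yk/n.
\]
Thus $r\ge m/n\ge1/2$, and $\mu\le y/n$ by Lemma~\ref{lem:decay}. Consequently $(m-1)\mu\le yr$, $\cB\le m^2r/n^3$, and $\cV\le1/n$. By \eqref{eq:corr} and the equality in \eqref{eq:excess},
\[
\MSE(\hS)-\MSE(S)\le\frac{m\sqrt r}{n^2}\Bigl[\frac4{\sqrt n}-(1-y)\,r^{3/2}\Bigr]<0 .
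\]
\end{IEEEproof}

The threshold $\tr\Sigma/n$ is asymptotically sharp. If $\Sigma=\Id$ and $k<p\le n-1$, then $D$ is a multiple of a projection of rank $p-k$, so $\rho_k(D)\ge\MSE(S)$. Moreover $ND=0$ and $\tr(TD)>0$, and \eqref{eq:main} shows that RPC is strictly worse than $S$.

\section{Summary}

We extended the exact MSE formula for the Nystr\"om covariance estimator from fixed subsets to conjugate selection rules, by means of a Bartlett decomposition that holds conditionally on the selection record. The analysis relies on normality, and the exact formula does not cover greedy pivoting or determinantal sampling of fixed size.

We drew two conclusions for randomly pivoted Cholesky. Selecting and estimating from the same sample changes the MSE by a relative amount of at most $8/\sqrt n$, with no condition on the dimension or the spectrum. In addition, for $k\le\min(n,p)/2$ its worst-case excess error is asymptotic to $(1-k/n)^3/(4k)$, which no selection rule can improve to leading order.

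\begin{thebibliography}{99}

\bibitem{WS} C.~K.~I. Williams and M.~Seeger, ``Using the Nystr\"om method to speed up kernel machines,'' in \emph{Advances in Neural Information Processing Systems 13}, 2001.

\bibitem{AW} N.~Arcolano and P.~J. Wolfe, ``Estimating principal components of covariance matrices using the Nystr\"om method,'' arXiv:1111.6926, 2011.

\bibitem{DRVW} A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang, ``Matrix approximation and projective clustering via volume sampling,'' \emph{Theory of Computing}, vol.~2, pp.~225--247, 2006.

\bibitem{BW} M.-A. Belabbas and P.~J. Wolfe, ``Spectral methods in machine learning and new strategies for very large datasets,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~106, pp.~369--374, 2009.

\bibitem{CETW} Y.~Chen, E.~N. Epperly, J.~A. Tropp, and R.~J. Webber, ``Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations,'' arXiv:2207.06503, 2022.

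\bibitem{DKM} M.~Derezi\'nski, R.~Khanna, and M.~W. Mahoney, ``Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method,'' arXiv:2002.09073, 2020.

\bibitem{Epp} E.~N.~W. Epperly, ``A new analysis of the randomly pivoted Cholesky algorithm,'' arXiv:2608.20633, 2026.

\bibitem{DG} R.~Divan and M.~A. Gilles, ``Convergence rates of randomly pivoted methods for low-rank approximation,'' arXiv:2609.06287, 2026.

\bibitem{Stei} S.~Steinerberger, ``Randomly pivoted partial Cholesky: Random how?'' arXiv:2404.11487, 2024.

\bibitem{GM} A.~Gittens and M.~W. Mahoney, ``Revisiting the Nystr\"om method for improved large-scale machine learning,'' arXiv:1303.1849, 2013.

\bibitem{EW} E.~N. Epperly and R.~J. Webber, ``Sharp analysis of sketched least squares and randomized low-rank approximation,'' arXiv:2605.19096, 2026.

\bibitem{SH} A.~Sood and T.~Hastie, ``A statistical view of column subset selection,'' arXiv:2307.12892, 2023.

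\bibitem{SS} N.~Sterge and B.~Sriperumbudur, ``Statistical optimality and computational efficiency of Nystr\"om kernel PCA,'' arXiv:2105.08875, 2021.

\bibitem{Muir} R.~J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem{Pis} G.~Pisier, ``Probabilistic methods in the geometry of Banach spaces,'' in \emph{Probability and Analysis}, Lecture Notes in Mathematics, vol.~1206. Springer, 1986, pp.~167--241.

\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
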